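# Meeting times of coupled Hamiltonian Monte Carlo without strong convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heng and Jacob (2019) build unbiased estimators from two Hamiltonian Monte Carlo chains that share their random numbers and take occasional maximally coupled random walk steps. They prove that the meeting time has geometric tails, with unspecified constants, if the potential is strongly convex on a large enough set. We analyse the same algorithm without strong convexity. Geometric tails hold for any tuning once the marginal chain has a spectral gap. For every smooth log-concave target on $\mathbb R^d$, suitably tuned chains meet from a warm start in $O\{\kappa\log^2(2\kappa d)\}$ iterations on average, where $\kappa$ is the Poincaré constant divided by the squared integration time. No coupling improves on this by more than logarithmic factors. The tuning requires energy errors of order $1/\kappa$, up to logarithms. This requirement is sharp: exceeding it by a polylogarithmic factor can make the meeting time superpolynomial.

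**Keywords:** Coupling, Hamiltonian Monte Carlo, Log-concavity, Meeting time, Unbiased estimation.

## 1 Introduction

### 1.1 Couplings of Hamiltonian Monte Carlo

The cost of removing the burn-in bias of a Markov chain by coupling is governed by the time that two copies take to meet. For Hamiltonian Monte Carlo, Heng and Jacob (2019, Theorem 2) show that this time has geometric tails. They assume a drift condition, strong convexity on a set containing a large level set of the drift function, and sufficiently small tuning parameters. The dependence on the dimension is left to experiments. Xu et al. (2021) extend the approach to multinomial variants.

Quantitative analyses of such couplings assume strong convexity, either globally (Mangoubi and Smith, 2017; Chen and Vempala, 2022) or outside a ball (Bou-Rabee et al., 2020; Bou-Rabee and Eberle, 2023). Bou-Rabee and Oberdörster (2024) handle Metropolis corrections by making rejections rare. Oberdörster (2026) localizes this argument to sets of high probability. For strongly convex potentials, this gives a kinetic Langevin sampler whose mixing cost grows as $d^{1/4}$ and as the square root of the condition number. Chada et al. (2023) obtain unbiased multilevel estimators of cost $d^{1/4}$, also under strong convexity, and Papp and Power (2026) bound the efficiency of unbiased estimators given a contractive coupling. Chen et al. (2023) prove $d^{1/4}$ mixing under isoperimetry, but their conductance argument supplies no coupling that can be simulated.

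Our main result, Theorem 2, bounds the meeting time of the Heng–Jacob algorithm for every smooth log-concave target, and gives a lower bound that matches up to logarithms. To our knowledge, no bound polylogarithmic in the dimension was available for this class of targets. Theorem 3 shows that our condition on the energy error marks a real transition in the behaviour of the coupling. The more elementary Theorem 1 removes convexity and all tuning restrictions from the qualitative statement. Proofs are in the appendices.

### 1.2 Notation

The target is $\pi(dx)\propto e^{-U(x)}dx$ on $\mathbb R^d$, with covariance matrix $\Sigma$. We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|_{\rm op}$ for the operator norm, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\pi)$, including for vector and matrix fields.

The Poincaré constant $C_P$ is the smallest number such that $\mathrm{var}_\pi(f)\le C_P\|\nabla f\|^2$ for all locally Lipschitz $f$. For a $\pi$-reversible kernel $K$, we set $\mathrm{gap}(K)=\inf_f\langle f,f-Kf\rangle/\mathrm{var}_\pi(f)$. For an initial law $\pi_0$, we set $M=\|d\pi_0/d\pi\|\in[1,\infty]$. The letters $c,C$ denote positive universal constants that may change between occurrences.

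### 1.3 Unbiased estimation with couplings

Let $\bar K$ be a coupling of $K$ with itself that is faithful, meaning that equal states stay equal. Take $X_0,Y_0$ with marginal law $\pi_0$, then $X_1\sim K(X_0,\cdot)$ and $(X_{n+1},Y_n)\sim\bar K\{(X_n,Y_{n-1}),\cdot\}$. The meeting time is $\tau=\inf\{n\ge1:X_n=Y_{n-1}\}$. Suppose that $h$ is bounded, that $Eh(X_n)\to\pi(h)$, and that
$$\mathrm{pr}(\tau>n)\le C_0\rho_0^n\qquad(n\ge0)\tag{1}$$
for some $C_0<\infty$ and $\rho_0<1$. Then
$$H_k=h(X_k)+\sum_{n=k+1}^{\tau-1}\{h(X_n)-h(Y_{n-1})\}$$
is unbiased for $\pi(h)$, with finite variance and expected cost (Jacob et al., 2020).

## 2 Hamiltonian dynamics

### 2.1 Leap-frog integrator

Let $\mathcal E(q,p)=U(q)+|p|^2/2$ and $\tilde\pi=\pi\otimes\mathcal N(0,I_d)$. Given a step size $\varepsilon$ and a number of steps $L$, put $T=\varepsilon L$ and iterate
$$q_{\ell+1}=q_\ell+\varepsilon p_\ell-\frac{\varepsilon^2}2\nabla U(q_\ell),\qquad p_{\ell+1}=p_\ell-\frac\varepsilon2\{\nabla U(q_\ell)+\nabla U(q_{\ell+1})\}.$$
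Each step preserves volume, and $(q_0,p_0)\mapsto(q_L,-p_L)$ is an involution. We regard the following as functions of $(q_0,p_0)$:
$$F=q_L,\qquad \Delta_\ell=\mathcal E(q_\ell,p_\ell)-\mathcal E(q_0,p_0),\qquad \Delta_*=\max_{\ell\le L}\Delta_\ell,\qquad \alpha=\min(1,e^{-\Delta_L}).$$

**Assumption 1 (Regularity).** *The potential $U$ is twice continuously differentiable and $\|\nabla^2U\|_{\rm op}\le\beta$.*

**Assumption 2 (Log-concavity).** *The potential $U$ is convex.*

Under these assumptions, $1/\beta\le C_P<\infty$.

### 2.2 Coupled trajectories

Let $A=\partial q_L/\partial q_0$ and $B=\partial q_L/\partial p_0$. Without strong convexity, $A$ need not be a strict contraction. However, a single quadratic form controls both how much it shortens vectors and how much it turns them.

**Lemma 1.** *Suppose that Assumptions 1–2 hold and $\beta T^2\le1$. There is a positive semidefinite matrix $R$, continuous in $(q_0,p_0)$, such that for all $u,v\in\mathbb R^d$, with $|v|_R^2=v^\top Rv$,*
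$$\max\big(|v-A^\top v|^2,\ |T^{-1}B^\top v-A^\top v|^2\big)\le\tfrac12|v|_R^2,\tag{2}$$
$$v\cdot(v-A^\top v)\ge\tfrac34|v|_R^2,\qquad |u\cdot(v-A^\top v)|\le\tfrac32|u|_R|v|_R,\tag{3}$$
$$|v|^2-|A^\top v|^2\ge|v|_R^2.\tag{4}$$

In particular, $F(\cdot,p)$ is 1-Lipschitz. That consequence is known, and the use of co-coercivity in the proof follows Chen and Vempala (2022) and Bou-Rabee and Eberle (2023).

## 3 Coupled Hamiltonian Monte Carlo

### 3.1 The coupled kernel

The Hamiltonian Monte Carlo kernel $K_{\varepsilon,L}$ draws $p\sim\mathcal N(0,I_d)$ and moves from $x$ to $F(x,p)$ if an independent uniform variable is below $\alpha(x,p)$. Its coupling $\bar K_{\varepsilon,L}$ uses the same momentum and uniform variable for both chains.

The random walk Metropolis–Hastings kernel $K_\sigma$ has proposal $\mathcal N(x,\sigma^2I_d)$. Its coupling $\bar K_\sigma$ uses maximally coupled proposals and a common uniform variable. For $\gamma\in(0,1)$, the algorithm of Heng and Jacob uses
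$$K=(1-\gamma)K_{\varepsilon,L}+\gamma K_\sigma,\qquad \bar K=(1-\gamma)\bar K_{\varepsilon,L}+\gamma\bar K_\sigma.$$
From now on, $K$, $\bar K$ and $\tau$ refer to this choice. Define
$$\kappa=\frac{C_P}{T^2},\qquad \zeta=\frac{\gamma\sigma^2}{MC_P},\qquad \Lambda=\log(e/\zeta),\qquad N=\lceil1/\gamma\rceil.$$

**Assumption 3 (Tuning).** *We have $M<\infty$, $\beta T^2\le1$, $\beta\sigma^2d\le1$ and $\gamma\le c_0/(\kappa\Lambda^2)$, where $c_0$ is a sufficiently small universal constant.*

**Assumption 4 (Energy error).** *The probability $s=\tilde\pi(\Delta_*>\gamma)$ is at most $\zeta^{80}$.*

The exponent is not optimized. Proposition 2 below gives explicit values of $L$ for which Assumption 4 holds.

### 3.2 Contraction on average

Let $P_1,P_2,\ldots$ be independent standard Gaussian momenta. Define the unadjusted iterates $Q_0(x)=x$ and $Q_n(x)=F\{Q_{n-1}(x),P_n\}$, and their random centre $\bar Q_n=\int Q_n(x)\pi(dx)$.

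**Proposition 1.** *Under Assumptions 1–4,*
$$E\int|Q_N(x)-\bar Q_N|^2\pi(dx)\le C\sigma^2\zeta^{17}.$$

The proof has two parts. A reverse Poincaré inequality first shows that the mean of the Jacobian of $Q_n$ becomes small. This alone would allow the Jacobian to rotate vectors without shortening them. The second part excludes that possibility, using Lemma 1 and the reversibility of accepted moves.

## 4 Unbiased Hamiltonian Monte Carlo

### 4.1 Geometric tails without convexity

**Theorem 1.** *Let $U$ be continuously differentiable, and let $\varepsilon,\sigma>0$, $L\ge1$ and $\gamma\in(0,1)$ be arbitrary. Then (1) holds under either of the following conditions.*

*(i) There is a measurable $V\ge1$ with $\pi_0(V)<\infty$ and $KV\le\lambda V+b$, where $\lambda,b>0$, and $\{V\le\ell\}$ is bounded for some $\ell\ge1$ with $\lambda+2b/(1+\ell)<1$.*

*(ii) We have $\mathrm{gap}(K)>0$ and $M<\infty$.*

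*Under Assumption 1, $\mathrm{gap}(K)>0$ whenever $C_P<\infty$. Conversely, if (1) holds for independent $X_0,Y_0\sim\pi$, then $\mathrm{gap}(K)>0$.*

The hypotheses of Heng and Jacob (2019, Theorem 2) imply (i), so their theorem is a special case. Part (i) is the drift argument of Jacob et al. (2020), together with the observation that $\bar K_\sigma$ alone can produce a meeting from any bounded set. Its constants may be exponential in $d$.

### 4.2 Meeting times for log-concave targets

**Theorem 2.** *Suppose that Assumptions 1–4 hold.*

*(i) For any joint law of $(X_0,Y_0)$ with marginals $\pi_0$, and all $n\ge0$,*
$$\mathrm{pr}(\tau>n)\le Ce^{-c\gamma n}+C\zeta^3\exp(-c\gamma\sigma^2n/C_P).\tag{5}$$
*In particular, $E(\tau)\le C/\gamma$.*

*(ii) Consider any coupling, Markovian or not, of two chains with kernel $K$ started from independent $X_0,Y_0\sim\pi$. Then $\mathrm{pr}(X_n\ne Y_{n-1})\ge1/2$ for $1\le n\le c\|\Sigma\|_{\rm op}/T^2$.*

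No drift condition is assumed. The first term in (5) comes from Proposition 1. The second accounts for rare visits to states where Hamiltonian proposals may be rejected, which the chains can leave by random walk steps.

Log-concave laws satisfy $C_P\le C\log(2d)\|\Sigma\|_{\rm op}$ (Klartag, 2023), and recent proofs of the Kannan–Lovász–Simonovits conjecture remove the logarithm (see Bizeul et al., 2026). Hence, when $\gamma$ is of order $1/(\kappa\Lambda^2)$, parts (i) and (ii) match up to logarithms for each individual target.

**Proposition 2.** *Under Assumptions 1–3, Assumption 4 holds if $L\ge C(d+\Lambda)/\gamma$. Suppose also that $U$ is three times continuously differentiable, with $|\nabla^2U(x)-\nabla^2U(y)|\le\chi\beta^{3/2}|x-y|$ in Frobenius norm. Then Assumption 4 holds if*
$$L\ge C(1+\chi)^{1/2}\Lambda^{3/4}d^{1/4}\gamma^{-1/2}.$$

For example, take $T=\beta^{-1/2}$ and $\sigma=(\beta d)^{-1/2}$, so that $\kappa=\beta C_P$. With $\Lambda_0=\log(2M\kappa d)$, Assumption 3 holds for $\gamma=c/(\kappa\Lambda_0^2)$. The second choice of $L$ then gives
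$$E(\tau)\le C\kappa\Lambda_0^2,\qquad L\,E(\tau)\le C(1+\chi)^{1/2}\kappa^{3/2}d^{1/4}\Lambda_0^{15/4}.\tag{6}$$
The latter quantity is the order of the number of gradient evaluations before meeting.

The variance is also controlled. If $|h|\le1$ and $k=\lceil C\Lambda/\gamma\rceil$, summing (5) gives $E\{H_k-h(X_k)\}^2\le4E(\tau-k)_+^2\le C\zeta$. An unbiased estimator of bounded variance thus costs only one more logarithmic factor.

## 5 Illustrations

### 5.1 Regression with a convex loss

Let $U(x)=\sum_ju\{(Dx-y)_j\}$, where $D$ is a design matrix and $e^{-U}$ is integrable. Suppose that $u$ is convex, with bounded continuous second and third derivatives. Since $|D^\top\mathrm{diag}(v)D|\le\|D\|_{\rm op}^2|v|$, we may take
$$\beta=\|D\|_{\rm op}^2\sup u'',\qquad \chi=\sup|u'''|/(\sup u'')^{3/2}.$$
Thus (6) holds with $\chi$ independent of the design. This covers proper logistic regression posteriors under a flat prior, whose potentials grow only linearly.

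If $D=I_d$, $y=0$ and $u$ is affine on some interval, the Hessian is singular outside a set of exponentially small probability. Nevertheless, $\kappa$ does not depend on $d$, and $E(\tau)=O(\log^2d)$ for bounded $M$.

### 5.2 Sharpness of the energy condition

Heng and Jacob observe that parameters which are efficient for a single chain can fail to make coupled chains contract. The next result shows that even a very small rejection rate can cause such a failure.

For small $\omega>0$, choose an integer $\nu$ with $\log^2(1/\omega)\le\nu\le\omega^{-1/10}$, and set
$$d=\nu^6,\qquad U(x)=\omega^2\sum_{i=1}^d\{x_i^2/2+\nu^{-3}\cos(\nu x_i)\},\qquad \varepsilon=L=1.\tag{7}$$
The eigenvalues of $\nabla^2U$ lie between $\omega^2(1-1/\nu)$ and $\omega^2(1+1/\nu)$, so $\kappa$ is of order $\omega^{-2}$.

**Theorem 3.** *In the setting (7), let $\sigma\le\omega^2/\nu^2$ and $\gamma\le1/2$, and let $X_0,Y_0\sim\pi$ be independent. For sufficiently small $\omega$ and all $n\ge1$,*
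$$\tilde\pi(\Delta_*>2\nu^{3/2}\omega^2)\le e^{-c\nu},\qquad \mathrm{pr}(\tau\le n)\le ne^{-c\nu}.$$

Take $\sigma=\omega^2/\nu^2$, $\gamma=c/(\kappa\log^2\kappa)$ and $\nu$ of order $\log^2\kappa$. All hypotheses of Theorem 2 then hold, except that the tolerance $\gamma$ in Assumption 4 is replaced by $C\kappa^{-1}\log^3\kappa$. Yet $E(\tau)\ge\kappa^{c\log\kappa}$, in place of the bound $C\kappa\log^2\kappa$.

The mechanism is a feedback. When only one chain accepts, the two remain apart for about $\kappa$ iterations, and during that time another disagreement is very likely. Papp and Sherlock (2022) study the importance of synchronizing acceptances for random walk proposals.

## 6 Discussion

The bounds (6) are polylogarithmic in $M$, so the $d^{1/4}$ scaling needs a warm start. For strongly convex potentials with a Frobenius-Lipschitz Hessian, Zhang et al. (2026) compute one at a cost with the same scaling in $d$.

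The factor $\kappa^{3/2}$ in the gradient cost exceeds the factor $\kappa$ in the mixing bound of Chen et al. (2023). The difference comes from Assumption 4. Theorem 3 shows that this assumption cannot be substantially relaxed in general, although the example uses short trajectories. We do not know whether another implementable coupling avoids it.

## A Intermediate results

*Proof of Lemma 1.* Put $t_\ell=T-\ell\varepsilon$, $w_0=\varepsilon/2$ and $w_\ell=\varepsilon$ for $\ell\ge1$. Summation indices lie in $\{0,\ldots,L-1\}$. Then $\sum w_\ell t_\ell=T^2/2$, and
$$q_j=q_0+j\varepsilon p_0-\sum_{\ell<j}w_\ell(t_\ell-t_j)\nabla U(q_\ell)\qquad(0\le j\le L).\tag{8}$$
Let $H_\ell=\nabla^2U(q_\ell)$. Define linear functions of $v$ by the backward recursion
$$z_\ell(v)=t_\ell v-\sum_{j>\ell}w_j(t_\ell-t_j)g_j(v),\qquad g_\ell(v)=H_\ell z_\ell(v).$$
Let $y_j$ be the derivative of $q_j$ in the direction $(y_0,\eta)$. Substituting for $t_\ell v$, exchanging sums and differentiating (8) gives
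$$\sum_\ell w_\ell t_\ell\, v\cdot H_\ell y_\ell=\sum_jw_jg_j(v)\cdot\Big\{y_j+\sum_{\ell<j}w_\ell(t_\ell-t_j)H_\ell y_\ell\Big\}=\sum_jw_jg_j(v)\cdot(y_0+j\varepsilon\eta).$$
The left side equals $v\cdot(y_0+T\eta-y_L)$. Hence
$$A^\top v=v-\sum_jw_jg_j(v),\qquad T^{-1}B^\top v-A^\top v=\sum_jw_j(t_j/T)g_j(v).$$

Define $u^\top Rv=\sum w_\ell t_\ell^{-1}z_\ell(u)\cdot H_\ell z_\ell(v)$ and $G(v)=\sum w_\ell|g_\ell(v)|$. As $H_\ell^2\preceq\beta H_\ell$, the Cauchy–Schwarz inequality gives $G(v)^2\le(\beta T^2/2)|v|_R^2$. This proves (2).

The recursion for $z_\ell(u)$ also gives
$$|u\cdot(v-A^\top v)-u^\top Rv|\le\sum_{j>\ell}w_jw_\ell|g_j(u)||g_\ell(v)|.$$
The right side is at most $G(u)G(v)$, and at most $G(v)^2/2$ if $u=v$. This proves (3). Finally, (4) follows from $|v|^2-|A^\top v|^2=2v\cdot(v-A^\top v)-|v-A^\top v|^2$. ∎

We record some standard estimates. Under Assumptions 1–2, integration by parts gives $\pi\{(v\cdot\nabla U)^2\}\le\beta|v|^2$. It also gives $\pi(|\nabla U|^k)\le\beta(d+k-2)\pi(|\nabla U|^{k-2})$ for $k\ge2$, so
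$$\pi(|\nabla U|^k)^{2/k}\le\beta(d+k).\tag{9}$$
If $\beta T^2\le1$, then (8) implies $\max_j|q_j-q_0|\le2T|p_0|+T^2|\nabla U(q_0)|$. Therefore
$$\tilde\pi(|q_L-q_0|^4)^{1/2}\le CT^2d.\tag{10}$$
For any stationary reversible chain, the spectral theorem and the inequality $1-\lambda^n\le n(1-\lambda)$ on $[-1,1]$ give
$$E|f(X_n)-f(X_0)|^2\le nE|f(X_1)-f(X_0)|^2.\tag{11}$$
This is the Markov type inequality of Ball (1992).

Write $\hat Kf(x)=Ef\{Q_1(x)\}$ for the unadjusted kernel. The next lemma is a leap-frog counterpart of the reverse local Poincaré inequality for diffusions (Bakry et al., 2014).

**Lemma 2.** *Under the hypotheses of Lemma 1, let $f$ have a bounded continuous gradient, and put $\Gamma(f)=T^{-2}f^2+|\nabla f|^2$. Then, for $n\ge1$,*
$$|\nabla\hat K^nf|^2\le\frac3{2n}\hat K^n\Gamma(f).$$

*Proof.* Fix $q_0$ and put $v=\nabla f(q_L)$. Then $\nabla\hat Kf=E(A^\top v)$, so (4) gives
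$$0\le E|v|_R^2\le\hat K|\nabla f|^2-|\nabla\hat Kf|^2.\tag{12}$$
By Gaussian integration by parts and Bessel's inequality,
$$|E(B^\top v)|^2=|E\{p_0f(q_L)\}|^2\le\hat K(f^2)-(\hat Kf)^2.$$
By (2), $|\nabla\hat Kf|\le T^{-1}|E(B^\top v)|+(E|v|_R^2/2)^{1/2}$. Squaring and using the last two displays yields
$$\tfrac23|\nabla\hat Kf|^2\le\hat K\Gamma(f)-\Gamma(\hat Kf).$$
Replace $f$ by $\hat K^{j-1}f$, apply $\hat K^{n-j}$, and sum over $j=1,\ldots,n$. The right side telescopes. By (12), each term on the left is at least $\frac23|\nabla\hat K^nf|^2$. ∎

Let $J_n(x)$ be the Jacobian of $Q_n$ at $x$, and let $W_n(x)=\prod_{j=1}^n\alpha\{Q_{j-1}(x),P_j\}$. A subscript $\pi$ indicates that $x\sim\pi$, independently of the momenta.

The next proof uses a quadratic form on vector fields that plays the role of the Witten Laplacian on one-forms (see Johnsen, 2000). Our form need not be symmetric.

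**Lemma 3.** *Under the hypotheses of Lemma 1, let $k\ge1$ and $b=\pi\{x:\|EJ_k(x)\|_{\rm op}>1/2\}$. Then, for all $n\ge0$,*
$$E_\pi(W_n|J_n|^2)\le d\,(e^{-cn/k}+32b)^{1/2}.$$

*Proof.* Let $\mu=\alpha\tilde\pi$, and let $r(x)=1-E\alpha(x,P_1)$ be the rejection probability. Under $\mu$, the pair $(q_0,q_L)$ is symmetric with marginals $(1-r)\pi$. Inside integrals against $\mu$, write $u=u(q_0)$ and $u'=u(q_L)$.

For bounded vector fields, define
$$\mathcal Ju(q_0)=E(\alpha A^\top u'\mid q_0),\qquad \mathcal Q(u,v)=\langle u,v-\mathcal Jv\rangle,$$
$$\mathcal D(u)=\pi(r|u|^2)+\mu(|u-u'|^2+|u'|_R^2).$$
The operator $\mathcal J$ is a contraction of $L^2(\pi)$. By symmetry of $\mu$,
$$\mathcal Q(u,v)=\pi(r\,u\cdot v)+\mu\big\{\tfrac12(u-u')\cdot(v-v')+u'\cdot(v'-A^\top v')+(u-u')\cdot(v'-A^\top v')\big\}.$$
Using (2), (3) and the inequality $xy/\sqrt2\le x^2/4+y^2/2$, we obtain
$$\mathcal Q(v,v)\ge\tfrac14\mathcal D(v),\qquad |\mathcal Q(u,v)|\le4\{\mathcal D(u)\mathcal D(v)\}^{1/2}.$$
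Take $v=\sum_{j=0}^{k-1}\mathcal J^ju$. Then $v-\mathcal Jv=u-\mathcal J^ku$, so $\mathcal D(v)\le8k\|u\|^2$. The bound on $\mathcal Q(u,v)$ now gives
$$\|u\|\le\|\mathcal J^ku\|+12\{k\mathcal D(u)\}^{1/2}.\tag{13}$$

To bound the first term on the right, write
$$\mathcal J^ku(x)=E(W_kJ_k^\top)u(x)+E[W_kJ_k^\top\{u(Q_k)-u(x)\}].$$
The matrix $E(W_kJ_k)$ has operator norm at most $EW_k$, and also at most $\|EJ_k\|_{\rm op}+1-EW_k$. Its norm is thus at most $3/4$ outside a set of measure $b$, and at most one everywhere.

The law of $Q_k(x)$ weighted by $W_k$ is dominated by $K_{\varepsilon,L}^k(x,\cdot)$. By (11), the second summand therefore has squared $L^2$ norm at most $k\mu(|u-u'|^2)$. Substituting in (13) gives $\|u\|/4\le b^{1/2}\sup|u|+13\{k\mathcal D(u)\}^{1/2}$, and hence
$$\|u\|^2\le32b\sup|u|^2+Ck\mathcal D(u).\tag{14}$$

Now let $S_n(x)=E(W_nJ_n^\top J_n)$. Then $0\preceq S_{n+1}\preceq S_n\preceq I_d$. Conditioning on the first momentum gives $S_{n+1}(q_0)=E(\alpha A^\top S_n'A\mid q_0)$. Put $S=S_n$ and $D=|S'|^2-|A^\top S'A|^2$. Positive semidefinite matrices have nonnegative inner products, so
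$$\|S_n\|^2-\|S_{n+1}\|^2\ge\langle S_n,S_n-S_{n+1}\rangle=\pi(r|S|^2)+\tfrac12\mu(|S-A^\top S'A|^2+D).$$
Apply (2) and (4) to the columns of $S'$, and then to the rows of $A^\top S'$. With $e_i$ the coordinate vectors, this gives $D\ge\sum_i|S'e_i|_R^2$ and
$$D\ge2|S'-A^\top S'|^2+2|A^\top S'-A^\top S'A|^2\ge|S'-A^\top S'A|^2.$$
Consequently $|S-S'|^2\le2|S-A^\top S'A|^2+2D$, and
$$\sum_i\mathcal D(S_ne_i)\le6(\|S_n\|^2-\|S_{n+1}\|^2).$$
Summing (14) over the columns yields
$$\|S_n\|^2\le32bd+Ck(\|S_n\|^2-\|S_{n+1}\|^2).$$
Since $\|S_0\|^2=d$, iteration gives $\|S_n\|^2\le d(e^{-cn/k}+32b)$. The claim follows from $\pi(\mathrm{tr}\,S_n)\le d^{1/2}\|S_n\|$. ∎

*Proof of Proposition 1.* Assumption 3 and $C_P\ge1/\beta$ imply that $\kappa\ge1$, $\zeta\le\gamma\le c_0$ and $2N\gamma\le3$. They also imply that $M$, $\kappa d$, $d/\gamma$ and $C_P/\sigma^2$ are all at most $1/\zeta$.

Let $\Omega_n(x)$ be the event that $\Delta_*\{Q_{j-1}(x),P_j\}\le\gamma$ for all $j\le n$. On this event, $W_n\ge e^{-n\gamma}$. For $\varphi\ge0$, invariance of $\pi$ under $K_{\varepsilon,L}$ gives $E_\pi\{W_n\varphi(Q_n)\}\le\pi(\varphi)$. Thus, for $n\le2N$,
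$$E_\pi\{\mathbb I_{\Omega_n}\varphi(Q_n)\}\le e^3\pi(\varphi),\qquad \mathrm{pr}_\pi(\Omega_n^c)\le e^3ns.\tag{15}$$
The second inequality follows from the first by considering the first index at which the tolerance is exceeded.

Let $f$ be continuously differentiable, with $|\nabla f|\le1$ and $\pi(f)=0$. The Poincaré inequality applied to $f$ and $f^2$ gives $\pi(f^4)\le5C_P^2$. Since $F(\cdot,p)$ is 1-Lipschitz,
$$|Q_n(x)-x|\le\sum_{j\le n}|F(x,P_j)-x|.$$
By (10), $\Gamma(f)(Q_n)$ therefore has $L^2$ norm at most $C(\kappa+n^2d)$.

Take $n_1=\lceil3e^3(\kappa+1)\rceil$, which is at most $N$ for small $c_0$. Integrate Lemma 2, using (15) on $\Omega_{n_1}$ and the Cauchy–Schwarz inequality on its complement. This gives
$$\|\nabla\hat K^{n_1}f\|^2\le\tfrac12\|\nabla f\|^2+C\kappa^{3/2}ds^{1/2}.$$
This inequality is unchanged by adding a constant to $f$, and $\hat K$ preserves the bound $|\nabla f|\le1$. We may thus iterate it $j=\lceil60\Lambda\rceil$ times, starting from each coordinate function. With $k=jn_1\le C\kappa\Lambda$,
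$$\|EJ_k\|^2\le d2^{-j}+C\kappa^{3/2}d^2s^{1/2}\le C\zeta^{38}.$$

Hence $b\le C\zeta^{38}$ in Lemma 3. Moreover $N/k\ge\Lambda/(Cc_0)$, so $e^{-cN/k}\le\zeta^{38}$ for small $c_0$. It follows that
$$E_\pi|J_N|^2\le e^3E_\pi(W_N|J_N|^2)+d\,\mathrm{pr}_\pi(\Omega_N^c)\le C\zeta^{18}.$$
Finally, apply the Poincaré inequality to each coordinate of $Q_N$ with the momenta fixed, and use $C_P\le\sigma^2/\zeta$. ∎

**Lemma 4.** *Under Assumption 1, the kernel $\bar K_\sigma$ produces a meeting from $(x,y)$ with probability at least*
$$\tfrac12e^{-\beta\sigma^2d/2}-(2\pi)^{-1/2}|x-y|/\sigma.$$
*If $C_P<\infty$, then $\mathrm{gap}(K)>0$. Under Assumptions 1–3, the meeting probability exceeds $1/10$ for $|x-y|\le\sigma/2$, and $\mathrm{gap}(K)\ge c\gamma\sigma^2/C_P$.*

*Proof.* Let $\phi_x$ be the proposal density. The meeting probability is at least
$$\int\min\{\phi_x(z),\phi_y(z)\}\min\{1,\pi(z)/\pi(x),\pi(z)/\pi(y)\}\,dz.\tag{16}$$
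Suppose that $\pi(x)\ge\pi(y)$. Then (16) is at least the acceptance probability at $x$ minus the total variation distance between the proposals. That distance is at most $(2\pi)^{-1/2}|x-y|/\sigma$.

On the half-space $\nabla U(x)\cdot z\le0$, we have $U(x+\sigma z)-U(x)\le\beta\sigma^2|z|^2/2$. Symmetry and Jensen's inequality bound the acceptance probability below by $e^{-\beta\sigma^2d/2}/2$, as in Andrieu et al. (2024).

We now use two published facts.

- If $\nabla^2U\succeq-\rho I_d$ with $\rho\ge0$, the Cheeger constant of $\pi$ satisfies $\psi\ge c\min(C_P^{-1/2},C_P^{-1}\rho^{-1/2})$ (Ledoux, 2004; De Ponti and Mondino, 2021).
- If $K_\sigma(x,\cdot)$ and $K_\sigma(y,\cdot)$ are within total variation distance $1-\theta$ whenever $|x-y|\le\delta$, then $\mathrm{gap}(K_\sigma)\ge c\theta^2\min(1,\delta^2\psi^2)$ (Andrieu et al., 2024).

Take $\theta=e^{-\beta\sigma^2d/2}/4$, $\delta=2\theta\sigma$, and $\rho=\beta$, or $\rho=0$ in the convex case. The claims follow because $\mathrm{gap}(K)\ge\gamma\,\mathrm{gap}(K_\sigma)$. ∎

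The last lemma combines localization to a set of high probability, as in Oberdörster (2026), with a spectral Chernoff bound in the manner of Lezaud (1998).

**Lemma 5.** *Suppose that $\mathrm{gap}(K)\ge g$ with $g\in(0,1]$, and that $\pi(G^c)\le1/32$. Suppose also that $m$ steps of $\bar K$ produce a meeting with probability at least $\varrho$ from every point of $G\times G$. Then, for $n\ge1$,*
$$\mathrm{pr}(\tau>n+m)\le(1-\varrho)^{n/(2m)}+4M\pi(G^c)^{1/4}e^{-gn/64}.$$

*Proof.* Suppose that $(X_t,Y_{t-1})\in G\times G$ for at least $n/2$ of the times $t\le n$. Selecting successive visits at least $m$ steps apart yields at least $n/(2m)$ stopping times. The strong Markov property gives the first term.

Otherwise, one of the chains spends at least $n/4$ of $n$ consecutive times in $G^c$. For a stationary chain, let $p_n$ be the probability of this event. Markov's inequality gives $p_n\le4\pi(G^c)$.

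For a second bound, let $\varphi=\exp(g\mathbb I_{G^c}/4)$, $\|f\|=1$ and $h=\varphi f$. Then $\|h\|^2\le2$, and
$$1\ge\|h\|^2-\tfrac g2\pi(\mathbb I_{G^c}h^2)\ge\|h\|^2-g\,\mathrm{var}_\pi(h)-g\pi(G^c)\|h\|^2\ge\langle h,Kh\rangle-g/16.$$
The operator $\varphi K\varphi$ is self-adjoint and preserves positivity, so its norm is at most $e^{g/16}$. Therefore
$$p_n\le e^{-gn/8}\langle\varphi,(\varphi K\varphi)^{n-1}\varphi\rangle\le2e^{-gn/16}.$$
From the initial law $\pi_0$, the probability is at most $Mp_n^{1/2}$ by the Cauchy–Schwarz inequality. Bound $p_n$ by the geometric mean of its two bounds, and sum over both chains. ∎

## B Proofs of Theorems 1–3

*Proof of Theorem 1.* The bound (16) needs no regularity beyond continuity of $U$, and it is positive and continuous in $(x,y)$. For any bounded set $G$, the one-step meeting probability of $\bar K$ is thus at least some $\varrho>0$ on $G\times G$. Part (ii) follows from Lemma 5 with $G$ a large ball. Lemma 4 gives the assertion about $C_P$.

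For (i), take $G=\{V\le\ell\}$, $\lambda'=\lambda+2b/(1+\ell)$ and $a=2b/\varrho$. Define $\bar V(x,y)=\{V(x)+V(y)\}/2$ and $V_*=(\bar V+a)\mathbb I_{x\ne y}$. On $G\times G$,
$$\bar KV_*\le\lambda\bar V+(1-\varrho/2)a.$$
Elsewhere $\bar V\ge(1+\ell)/2$, so
$$\bar KV_*\le\lambda'\bar V+a\le\frac{\lambda'+a}{1+a}(\bar V+a).$$
On the diagonal, $\bar KV_*=0$. Hence $\bar KV_*\le\rho_0V_*$ for some $\rho_0<1$. Since $V_*\ge1$ off the diagonal and $EV_*(X_1,Y_0)<\infty$, we obtain (1).

For the converse, let $f$ be bounded with $\pi(f)=0$. As $X_1$ and $Y_0$ are independent, $E\{f(X_1)f(Y_n)\}=0$. Thus
$$\langle f,K^nf\rangle=E[f(X_1)\{f(X_{n+1})-f(Y_n)\}]\le2C_0\rho_0^n\sup f^2.$$
Letting $n\to\infty$ through even values shows that the spectral measure of $f$ is supported in $[-\rho_0,\rho_0]$. By density, $\mathrm{gap}(K)\ge1-\rho_0$. ∎

*Proof of Theorem 2.* (i) Define
$$G=\big\{x:\ \mathrm{pr}\{|Q_N(x)-\bar Q_N|>\sigma/4\}+\mathrm{pr}\{\Omega_{2N}(x)^c\}\le1/4\big\}.$$
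Proposition 1, (15) and Markov's inequality give $\pi(G^c)\le C\zeta^{17}\le1/32$.

Run $\bar K$ from $x,y\in G$, drawing the kernel choices, momenta and Hamiltonian acceptance uniforms in advance. The following three events are independent.

1. The number $j$ of Hamiltonian steps before the first random walk step satisfies $N\le j<2N$. This has probability $(1-\gamma)^N\{1-(1-\gamma)^N\}\ge1/16$.
2. Both $\Omega_{2N}(x)$ and $\Omega_{2N}(y)$ occur, and $|Q_N(x)-Q_N(y)|\le\sigma/2$. This has probability at least $1/2$.
3. The first $2N$ Hamiltonian acceptance uniforms are below $e^{-\gamma}$. This has probability at least $e^{-3}$.

On their intersection, both chains accept their first $j$ proposals. Their states are then $Q_j(x)$ and $Q_j(y)$, which are within $\sigma/2$ by Lemma 1. By Lemma 4, they meet at the next step with probability at least $1/10$.

Lemma 5 therefore applies with $m=2N$, $\varrho=e^{-3}/320$ and $g=c\gamma\sigma^2/C_P$. Since $M\le1/\zeta$ and $2N\gamma\le3$, it gives (5). Summing over $n$ and using $C_P/(\gamma\sigma^2)\le1/\zeta$ bounds $E(\tau)$.

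(ii) Let $v$ be a unit vector with $v^\top\Sigma v=\varsigma^2=\|\Sigma\|_{\rm op}$. By volume preservation, the law of each $(q_\ell,p_\ell)$ under $\tilde\pi$, restricted to $\{\Delta_*\le\gamma\}$, is at most $e^\gamma\tilde\pi$. Using (8) on this event and (10) on its complement,
$$\tilde\pi[\{v\cdot(q_L-q_0)\}^2]\le(T+e^{\gamma/2}\beta^{1/2}T^2/2)^2+CT^2ds^{1/2}\le CT^2.$$
Also $\gamma\sigma^2\le1/(\kappa\beta)\le T^2$. Thus (11) gives $E\{v\cdot(X_n-X_0)\}^2\le CnT^2$, and likewise for $Y$.

The variable $v\cdot(X_0-Y_0)$ is log-concave with variance $2\varsigma^2$. A univariate log-concave density of unit variance is bounded by one (Lovász and Vempala, 2007). Hence $\mathrm{pr}\{|v\cdot(X_0-Y_0)|\le\varsigma/6\}\le1/4$.

Outside this event, $X_n=Y_{n-1}$ requires one chain to have moved by at least $\varsigma/12$ in the direction $v$. Therefore $\mathrm{pr}(X_n=Y_{n-1})\le1/4+CnT^2/\varsigma^2$, which proves the claim. ∎

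The remaining proofs use the identity $\Delta_1=\Psi(q_0,q_1)$, where
$$\Psi(x,y)=U(y)-U(x)-\tfrac12(y-x)\cdot\{\nabla U(x)+\nabla U(y)\}+\frac{\varepsilon^2}8\{|\nabla U(y)|^2-|\nabla U(x)|^2\}.\tag{17}$$
It follows by expressing $p_0$ and $p_1$ in terms of $q_0$ and $q_1$.

*Proof of Theorem 3.* Put $\eta=\omega^2/\nu^2$ and $r=\eta d^{1/2}=\nu\omega^2$. All limits are uniform as $\omega\to0$.

We first expand the energy error. Let $S(x,p)=\sum_if(\nu x_i,p_i)$, where
$$f(\theta,t)=\tfrac t2\{\sin\theta+\sin(\theta+\nu t)\}+\nu^{-1}\{\cos(\theta+\nu t)-\cos\theta\}.$$
The quadratic part of $U$ contributes nothing to the first three terms of (17). At $y=x+p$, those terms sum to $\eta S(x,p)$, and their derivative in $y_i$ is bounded in absolute value by $\omega^2|y_i-x_i|$ everywhere.

The actual proposal is $x+p-\nabla U(x)/2$, and $|\partial_iU(x)|\le\omega(1+\omega|x_i|)$. This shift and the last term of (17) each contribute at most $C\omega^3(1+\omega|x_i|+|p_i|)^2$ per coordinate. Thus
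$$|\Delta_1(x,p)-\eta S(x,p)|\le C\omega^3(d+\omega^2|x|^2+|p|^2),\qquad \omega^3d=o(r).\tag{18}$$

Call $x$ *typical* if $\omega^2|x|^2\le4d$ and $|\sum_i\cos(\nu x_i)|\le(\nu d)^{1/2}$. The density of $\pi$ relative to $\mathcal N(0,\omega^{-2}I_d)$ is at most $\exp(2\omega^2\nu^3)\le2$. By Gaussian concentration and Hoeffding's inequality, atypical points have probability at most $e^{-c\nu}$.

For a standard Gaussian $t$, we have $Ef(\theta,t)=-\nu^{-1}\cos\theta+O(\nu e^{-\nu^2/2})$. Hence $ES(x,p)=o(d^{1/2})$ for typical $x$. The summands of $S$ are independent and bounded by $|p_i|+1$, so they are uniformly sub-Gaussian. It follows that $\mathrm{pr}\{S>(\nu d)^{1/2}\}\le e^{-c\nu}$ for typical $x$. Together with (18), this proves the first claim.

Next call $(x,y)$ *separated* if $\sum_i\cos\{\nu(x_i-y_i)\}\le d/2$. Call a step a *disagreement* if it is Hamiltonian and exactly one chain accepts. Let $x,y$ be typical and separated. By (18), both energy errors have second moment $O(r^2)$. The probability of a disagreement is therefore
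$$(1-\gamma)E|\alpha(x,p)-\alpha(y,p)|=(1-\gamma)r\big\{d^{-1/2}E|S(x,p)_+-S(y,p)_+|+o(1)\big\}.$$
Averaging the rapidly oscillating terms gives, uniformly in $\theta,\theta'$,
$$\mathrm{var}\{f(\theta,t)-f(\theta',t)\}=\tfrac14\{(\sin\theta-\sin\theta')^2+1-\cos(\theta-\theta')\}+o(1).$$
Thus $d^{-1/2}\{S(x,p)-S(y,p)\}$ has variance at least $1/8+o(1)$.

Consider any sequence along which the covariance of $d^{-1/2}\{S(x,p),S(y,p)\}$ converges. Lyapunov's central limit theorem gives a centred Gaussian limit $(Z_1,Z_2)$, and bounded second moments give uniform integrability. By symmetry,
$$E|(Z_1)_+-(Z_2)_+|=\tfrac12E|Z_1-Z_2|\ge c.$$
The covariances are bounded, so this proves that the disagreement probability is at least $cr$, uniformly over typical separated pairs.

It remains to show that separation persists after a disagreement. Put $m=\lfloor\omega^{-2}\rfloor$ and $\lambda=1-\omega^2/2$, so that $\lambda^m\ge1/2$. Call a vector $\delta$ *spread* if
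$$\sum_i\cos(\nu\lambda^j\delta_i)\le d/4\qquad(0\le j\le m).$$
For fixed $a$, Hoeffding's inequality shows that each of $a\pm p$ is spread except with probability $(m+1)e^{-cd}$. Given the past, the two differences that a disagreement could produce have this form. The initial difference $X_1-Y_0$ satisfies the same bound up to a factor of two, by independence and the Gaussian comparison above.

Hence, outside an event of probability $Cne^{-c\nu}$, the following hold up to time $n$:

- all states of both chains are typical;
- the initial difference and all differences produced by disagreements are spread;
- all random walk increments have norm at most $2\sigma d^{1/2}$.

In that case, a step without disagreement maps the difference $\delta$ to $\delta$ or $\lambda\delta$, up to an error of norm $4\eta d^{1/2}$. Over $m$ steps, these errors change the sum of cosines by at most $4\nu\eta md\le4d/\nu\le d/4$. The pair is thus separated whenever at most $m$ steps have elapsed since the last disagreement or the start.

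Equal states are not separated. A meeting by time $n$ therefore requires $m$ consecutive steps without disagreement, all taken from typical separated pairs. This has probability at most $n(1-cr)^m\le ne^{-c\nu}$. Decreasing $c$ completes the proof. ∎

## C Verifying the energy condition

The comparison with the stationary exact flow and the use of Gaussian chaos bounds follow Chen et al. (2023). We give the details because we need a general tolerance $\gamma$.

*Proof of Proposition 2.* Rescale so that $\beta=1$, which gives $\varepsilon\le1/L$. Let $k=\lceil90\Lambda\rceil$, and write $\|\cdot\|_k$ for the norm of $L^k(\tilde\pi)$.

If $\Delta_*>\gamma$, there is a first step whose energy increment exceeds $\gamma/L$. Before that step, the energy has increased by at most $\gamma$. Volume preservation and Markov's inequality give
$$s\le Le^\gamma\tilde\pi(\Delta_1>\gamma/L)\le3L(L\|\Delta_1\|_k/\gamma)^k.\tag{19}$$
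By (17), $|\Delta_1|\le C\varepsilon^2\{|p_0|^2+|\nabla U(q_0)|^2\}$, so (9) gives $\|\Delta_1\|_k\le C\varepsilon^2(d+k)$. Let $L_0=C(d+\Lambda)/\gamma$ with $C$ large. For $L\ge L_0$, we obtain $s\le3L_0e^{-k}\le C\zeta^{88}\le\zeta^{80}$. This proves the first claim, and we may assume $L\le L_0$ for the second.

Let $\{q(t),p(t)\}$ be the exact Hamiltonian flow from $(q_0,p_0)\sim\tilde\pi$, which is stationary. Put $f(t)=\nabla U\{q(t)\}$, and write $H$ and $\mathcal T$ for the second and third derivatives of $U$ along the flow. Then
$$f'=Hp,\qquad f''=\mathcal T[p,p]-Hf,\qquad (p\cdot f')'=\mathcal T[p,p,p]-2f\cdot f'.$$
The hypothesis gives $|\mathcal T[v]|\le\chi|v|$. Thus both $\mathcal T$ and its trace vector have norm at most $\chi d^{1/2}$. Given $q$, the second moments of $\mathcal T[p,p]$ and $\mathcal T[p,p,p]$ are therefore at most $3\chi^2d$ and $15\chi^2d$.

By (9) and Gaussian hypercontractivity, the $L^{3k}$ norms of $(1+\chi)p$, $f$, $f'$, $f''$, $f\cdot f'$ and $(p\cdot f')'$ are all at most
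$$\theta=C(1+\chi)k^{3/2}d^{1/2}.$$
The assumed lower bound on $L$ ensures that $\varepsilon^2\theta\le1$.

Put $x=q_0$ and $y=q(\varepsilon)$. Integration by parts in (17) gives
$$\Psi(x,y)=\frac12\int_0^\varepsilon f'(t)\cdot\{x+y-2q(t)\}\,dt+\frac{\varepsilon^2}4\int_0^\varepsilon f\cdot f'\,dt.$$
Taylor's formula at $t$ gives
$$x+y-2q(t)=(\varepsilon-2t)p-\frac{(\varepsilon-t)^2+t^2}2f-\frac{(\varepsilon-t)^3-t^3}6f'+\xi(t),$$
where $|\xi(t)|\le\varepsilon^3\int_0^\varepsilon|f''|$. The coefficients of $p$ and $f'$ integrate to zero over $[0,\varepsilon]$. We may therefore subtract from $p\cdot f'$ and $|f'|^2$ their values at time zero. The resulting differences have $L^k$ norms at most $\varepsilon\theta$ and $2\varepsilon\theta^2$. Hence
$$\|\Psi(x,y)\|_k\le C(\varepsilon^3\theta+\varepsilon^5\theta^2).$$

It remains to replace $y$ by $q_1=y+\delta$. Here $\delta=\int_0^\varepsilon(\varepsilon-t)\{f(t)-f(0)\}\,dt$, so $\|\delta\|_{3k}\le\varepsilon^3\theta$. We have
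$$\nabla_y\Psi(x,y)=\tfrac12\{\nabla U(y)-\nabla U(x)-\nabla^2U(y)(y-x)\}+\frac{\varepsilon^2}4\nabla^2U(y)\nabla U(y).$$
At $y=q(\varepsilon)$, the expression in braces equals
$$f(\varepsilon)-f(0)-\varepsilon f'(\varepsilon)-\nabla^2U(y)\{y-x-\varepsilon p(\varepsilon)\}.$$
On the segment from $y$ to $q_1$, the gradient is thus bounded by
$$C\Big\{\varepsilon\int_0^\varepsilon(|f''|+|f|)\,dt+\varepsilon^2|f(\varepsilon)|+|\delta|+\chi|\delta||y-x|\Big\}.$$
Hölder's inequality gives $\|\Psi(x,q_1)-\Psi(x,y)\|_k\le C(\varepsilon^5\theta^2+\varepsilon^7\theta^3)$.

Combining these estimates, $\|\Delta_1\|_k\le C\varepsilon^3\theta$. By (19) and the lower bound on $L$,
$$s\le3L\{C\theta/(L^2\gamma)\}^k\le3L_0e^{-k}\le\zeta^{80}.\qquad∎$$
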